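# The Newsvendor's Cost of Ambiguity: A Short Proof of a Corrected Performance Guarantee

Claude

*Autonomous unpublished manuscript*

Saghafian and Tomlin (2016) introduced Second Order Belief Maximum Entropy (SOBME), a rule for learning a demand distribution from observations and from bounds on its mean and tails. Their analysis culminates in a guarantee: with bounded demand, a repeated newsvendor using the rule has an average excess cost of order at most $\sqrt{\log T/T}$. We show that the guarantee is false under its printed hypotheses, and we give an elementary proof of a corrected version with the same conclusion. The correction is a Slater-type condition, which requires the room left by the bounds to shrink at most polynomially in $T$. Under it the cost is in fact $o(\sqrt{\log T/T})$. The original soundness assumption is dropped, and smoothness is weakened to a lower bound on prior mass. The proof rests on the inequalities of Jensen and Pinsker and uses no asymptotic theory of Bayesian posteriors. We also prove the SOBME updating formula whenever its Lagrange multipliers exist, as the original statement presupposes, and give a sufficient condition for their existence.

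*Keywords*: repeated newsvendor; relative entropy; moment and tail bounds; Slater condition.

*Subject classifications*: inventory/production: stochastic; probability: entropy.

## 1. Introduction

A firm stocking a new product learns about demand from its sales. It may also know, from market research, a range for mean demand and limits on the probability of large demands. Saghafian and Tomlin (2016), hereafter ST, combine the two sources through a belief over candidate distributions. After each observation, the decision maker adopts the belief that is closest in relative entropy to the Bayesian posterior among those that respect the bounds.

ST first express this update in closed form (their Theorem 1). They then build up to a performance guarantee (their Theorem 6), which we take as their main theorem. Suppose that demand lies in $[0,\bar d]$, that the bounds are correct and tighten over time, and that the model is smooth and sound in the sense of Clarke and Barron (1990). With holding cost $h$ and shortage cost $p$, the theorem asserts that the expected excess cost per period over $T$ periods satisfies

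$$
c_T\le 2\bar d\max\{p,h\}\sqrt{\frac{\log T}{T}}+o(1/\sqrt T). \tag{1}
$$

ST reach (1) through their Theorem 5, which bounds the prediction error of SOBME by the Clarke–Barron asymptotic expansion for Bayesian prediction.

Our proof needs neither the comparison with Bayesian prediction nor the expansion. We multiply the updates together and observe that the final belief has total mass one. Jensen's inequality then bounds the cumulative prediction error in terms of any fixed belief that respects the bounds. It remains to write down one such belief near the truth.

That last step needs a hypothesis that ST do not make, so **we do not prove their Theorem 6 as printed. That statement is false.** We give an instance satisfying all of its hypotheses in which the belief leaves the true distribution on every demand path and $c_T$ stays away from zero.

What is missing is control of the *room* $\delta_T$ left by the bounds of period $T$, a Slater margin defined in §5. For bounded demand, correct and tightening bounds, and enough prior mass near the truth, we prove

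$$
c_T\le (p+h)\,\bar d\,\sqrt{\frac{\log (T/\delta_T^2)+C}{T}}
$$

for every $T$, with an explicit constant $C$. Constant room gives (1) at once, and a small refinement gives (1) for polynomially shrinking room. Subexponentially shrinking room still gives $c_T\to0$. The counterexample shows that arbitrarily slow exponential shrinking does not.

We discuss earlier work in §2 and set up the model in §3. Section 4 treats the updating formula, §5 the guarantee, and §6 the counterexample. Section 7 concludes, and the Appendix contains the proofs.

## 2. Literature Review

The exponential form of a relative entropy minimizer under linear constraints is classical (Csiszár 1975), and Giffin and Caticha (2007) use it to combine data with a known moment. Bhattacharya and Dykstra (1995), Tabri (2021), and Chaintron et al. (2024) develop the duality theory for general constraints. The last of these obtain measure-valued multipliers through the Hahn–Banach theorem. Our treatment of the update uses the standard Gibbs identity and the standard device of minimizing the normalizing constant. We include it so that nothing rests on results of ST, and we claim no novelty for it.

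The closest work to our main argument is in sequential prediction. Without bounds, our Lemma 1 is a form of the resolvability bound of Barron (1998). Herbster and Warmuth (2001) show that projecting after each update preserves loss bounds against competitors in the constraint set. Van der Hoeven et al. (2018, Lemma 1) state such a bound for "greedy" exponential weights, of which SOBME is an instance with logarithmic loss and a changing constraint set. Our Lemma 1 is therefore known in substance. We derive it directly from the updating formula.

Bounding newsvendor cost by the error in the service level is also standard (Levi et al. 2007). Chen and Ma (2024) show how growth of the distribution function near the critical quantile improves the rate, and our little-$o$ refinement is a qualitative version of that idea. Restoring feasibility by mixing with a Slater point is familiar from convex programming (Robinson 1975).

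To our knowledge, the counterexample, the corrected theorem, and the use of these tools to prove it are new. We know of no argument for (1) other than that of ST.¹

## 3. The Model

Demand takes values in $\mathcal D=[0,\bar d]$ or $\mathcal D=[0,\infty)$. Each candidate $\omega\in\Omega$ has a density $f^\omega(x)$, jointly measurable in $(\omega,x)$, and a distribution function $F^\omega$. Its mean is $\psi_1(\omega)<\infty$ and its tail is $\psi_2(\omega,u):=1-F^\omega(u)$. A *belief* is a probability measure $\rho$ on $\Omega$, and we write $\rho(\varphi):=\int\varphi\,d\rho$. The decision maker (DM) has two sources of information.

- *Observations.* The demands $D_1,D_2,\dots$ are i.i.d. with density $f^*:=f^{\omega^*}$ and distribution function $F^*$, for an unknown $\omega^*\in\Omega$.

- *Bounds.* Period $t$ brings nonrandom numbers $0\le\underline E_t\le\bar E_t$ and a nonrandom, nonincreasing function $b_t:\mathcal D\to[0,1]$. We identify the bounds with the functions
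$$
\psi_1-\bar E_t,\qquad \underline E_t-\psi_1,\qquad \psi_2(\cdot,u)-b_t(u)\quad(u\in\mathcal D). \tag{2}
$$

A belief $\rho$ *satisfies* a bound $\varphi$ if $\rho(\varphi)\le0$, and does so *with margin* $\delta$ if $\rho(\varphi)\le-\delta$. The same terms apply to a candidate $\omega$, viewed as a point mass. A belief is *feasible* in period $t$ if it satisfies all the bounds (2).

Following ST, we call the bounds *coherent* if $\omega^*$ satisfies all of them, $\underline E_t$ is nondecreasing in $t$, and $\bar E_t$ and $b_t(u)$ are nonincreasing in $t$.² Feasibility in period $T$ then implies feasibility in every earlier period.

The DM enters period $t$ with a belief $\mu_t$, where $\mu_1$ is the prior. This gives the predictive density $\hat f_t:=\int f^\omega\,\mu_t(d\omega)$, with distribution function $\hat F_t$. For $p,h>0$ and $\tau:=p/(p+h)$, the DM orders $Q_t:=\inf\{q:\hat F_t(q)\ge\tau\}$. The true expected cost of an order $q$ is
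$$
J(q):=\mathbb E\big[h(q-D_1)^++p(D_1-q)^+\big],
$$
and the *cost of ambiguity* is
$$
c_T:=\frac1T\sum_{t=1}^T\mathbb E\big[J(Q_t)-\min J\big].
$$
Finally, $d_{KL}$ denotes Kullback–Leibler divergence, and $K(\omega):=d_{KL}(f^*\|f^\omega)$.

## 4. Belief Updating with Data and Bounds

### 4.1. Outline of the Update

After observing $D_t$, the DM forms the Bayesian posterior
$$
\nu_t(d\omega):=\frac{f^\omega(D_t)}{\hat f_t(D_t)}\,\mu_t(d\omega).
$$
The next belief $\mu_{t+1}$ solves³
$$
\min\{d_{KL}(\rho\|\nu_t):\ \rho\text{ is feasible in period }t\}. \tag{3}
$$

### 4.2. Formal Development of the Updating Formula

Take numbers $\bar\beta,\underline\beta\ge0$ and a $\sigma$-finite measure $\gamma$ on $\mathcal D$ with $\int b_t\,d\gamma<\infty$. ST's case is $\gamma(du)=\gamma_t(u)\,du$. Define
$$
G_t:=\bar\beta(\psi_1-\bar E_t)+\underline\beta(\underline E_t-\psi_1)+\int_{\mathcal D}\big(\psi_2(\cdot,u)-b_t(u)\big)\gamma(du),\qquad Z_t:=\nu_t(e^{-G_t}).
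$$
The function $G_t$ differs from ST's $g_t$ by a constant. By Tonelli's theorem, every feasible $\rho$ makes $G_t$ integrable and has
$$
\rho(G_t)\le0. \tag{4}
$$

The Lagrangian is $d_{KL}(\rho\|\nu_t)+\rho(G_t)$, defined on all beliefs that make $G_t$ integrable. As usual, $(\bar\beta,\underline\beta,\gamma)$ are *Lagrange multipliers* if the Lagrangian attains a finite minimum at a feasible belief $\mu$ with $\mu(G_t)=0$.

**THEOREM 1 (UPDATING FORMULA).** (i) *If $(\bar\beta,\underline\beta,\gamma)$ are Lagrange multipliers, then $0<Z_t\le1$ and the unique solution of* (3) *is*
$$
\mu_{t+1}(d\omega)=\frac{f^\omega(D_t)}{\hat f_t(D_t)}\,\frac{e^{-G_t(\omega)}}{Z_t}\,\mu_t(d\omega). \tag{5}
$$

(ii) *Let $\psi_1$ be bounded and $b_t$ right-continuous. Suppose there are $\delta>0$ and beliefs $\sigma^+,\sigma^-$ with $d_{KL}(\sigma^\pm\|\nu_t)<\infty$ such that, with margin $\delta$, $\sigma^+$ satisfies the lower mean bound, $\sigma^-$ satisfies the upper mean bound, and both satisfy every tail bound with $b_t(u)<1$. Then Lagrange multipliers exist.*

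Part (i) is ST's Theorem 1 and Corollary 1. As in ST, SOBME is the policy that applies (5) in every period. Statements about it thus presuppose that, almost surely, $0<\hat f_t(D_t)<\infty$ and multipliers exist. Part (ii) is not used in the proof of the guarantee.

## 5. Cost of Ambiguity: The Corrected Performance Guarantee

We start from a bound on the prediction error that needs no regularity conditions.

**LEMMA 1 (CUMULATIVE KL DIVERGENCE).** *Let $\rho$ be a nonrandom belief that is feasible in periods $1,\dots,T$, with $\rho\le N\mu_1$ for a constant $N$. Then, under SOBME,*
$$
\sum_{t=1}^T\mathbb E\,d_{KL}(f^*\|\hat f_t)\le\log N+T\rho(K).
$$

To apply the lemma, we need a feasible belief that puts most of its weight where $K$ is small. This requires prior mass near the truth.

**CONDITION 1 (PRIOR MASS).** *There is $M\ge1$ such that $\mu_1\{K\le s\}\ge s/M$ for all $s\in(0,1]$.*

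ST's smoothness condition implies Condition 1. It makes $K$ differentiable at $\omega^*$, where $K$ vanishes, and it makes the prior density positive and continuous there. For small $s$, the set $\{K\le s\}$ therefore contains an interval of length proportional to $s$ on which the prior density is bounded below. Enlarging $M$ covers the remaining $s$.

The prior conditioned on $\{K\le s\}$ may violate the bounds slightly. The next definition supplies beliefs with which to repair it.

**DEFINITION 1 (ROOM).** *The bounds of period $T$ leave room $\delta\in(0,1]$ if there are beliefs $\sigma^+,\sigma^-$, with $\sigma^\pm\le\mu_1/\delta$ and $\sigma^\pm(K)\le1/\delta$, such that:*

(a) *$\sigma^+$ satisfies the lower mean bound, $\sigma^-$ satisfies the upper mean bound, and both satisfy the tail bounds;*

(b) *each requirement in* (a) *is met with margin $\delta$ if the bound concerned is violated by some $\omega$ with $K(\omega)\le\delta$.*

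The truth may lie on the boundary of the feasible set. Because there are two beliefs, the definition also allows an exactly known mean, $\underline E_T=\bar E_T$.

**THEOREM 2 (PERFORMANCE GUARANTEE).** *Let $\mathcal D=[0,\bar d]$, let the bounds be coherent, and let Condition 1 hold. Suppose that, for each $T$, the bounds of period $T$ leave room $\delta_T$. Put $m:=\max\{1,\bar d\}$ and $C:=1+\log m+\frac12\log M$. Then, under SOBME:*

(i) *For every $T$,*
$$
c_T\le(p+h)\,\bar d\,\sqrt{\frac{\log(T/\delta_T^2)+C}{T}}. \tag{6}
$$
*In particular,* (1) *holds if $\inf_T\delta_T>0$, and $c_T\to0$ if $\log(1/\delta_T)=o(T)$.*

(ii) *If $\delta_T\ge T^{-a}$ for some $a>0$ and all large $T$, then $c_T=o(\sqrt{\log T/T})$, so* (1) *again holds.*

The last sentence of part (i) follows from (6), since $p+h\le2\max\{p,h\}$ and $\sqrt{\log T+O(1)}=\sqrt{\log T}+o(1)$. In two common situations the room hypothesis holds automatically.

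**COROLLARY 1 (SUFFICIENT CONDITIONS).** *Let $\mathcal D=[0,\bar d]$, let the bounds be coherent, and let Condition 1 hold. Then SOBME satisfies* (1) *in each of the following cases.*

(i) *For some $a>0$ and every $t$, each bound of period $t$ is either satisfied by all candidates or satisfied by $\omega^*$ with margin $t^{-a}$.*

(ii) *There is no tail information ($b_t\equiv1$), and both $\{K<\infty,\ \psi_1>\psi_1(\omega^*)\}$ and $\{K<\infty,\ \psi_1<\psi_1(\omega^*)\}$ have positive prior probability.*

**REMARK 1 (RELATION TO THE PRINTED STATEMENT).** By case (i), ST's hypotheses alone give (1) if the DM relaxes each bound by a tolerance $t^{-a}$, however large $a$ is. By case (ii), when only mean bounds are used, their theorem holds as printed unless the true mean is extreme among the candidates with finite $K$, up to a prior-null set.

## 6. A Counterexample to the Printed Guarantee

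### 6.1. Design

Let $\mathcal D=[0,1]$, $p=3$, and $h=1$. Let $\Omega=[-1,2]$ carry the uniform prior, and let $\omega^*=0$. For $\varepsilon\in(0,1/4]$, set
$$
f^\omega(x):=1+\varepsilon\big[\omega\cos2\pi x+v(\omega)(2x-1)\big],\qquad v(\omega):=\omega^2(1-\omega)^+.
$$
True demand is uniform, $|f^\omega-1|\le3\varepsilon$, and $\psi_1=\frac12+\frac\varepsilon6v$. With $R:=(1+3\varepsilon)/(1-3\varepsilon)$, the bounds are
$$
\underline E_t=0,\qquad \bar E_t=\tfrac12+\tfrac\varepsilon6R^{-5t},\qquad b_t\equiv1.
$$
The neighbors of the truth have means that are slightly too large, while the wrong candidates in $[1,2]$ have exactly the right mean. The upper bound removes weight from the neighbors faster than the data can restore it.

### 6.2. Results

**THEOREM 3 (FAILURE UNDER EXPONENTIALLY SHRINKING ROOM).** *This instance satisfies ST's coherence, smoothness, and soundness conditions. In every period $t$, Lagrange multipliers exist and the bounds leave room $(\varepsilon/6)R^{-5t}$. Nevertheless, on every demand path,*
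$$
\mu_{t+1}([-1,1/2])\le4R^{-t}, \tag{7}
$$
*and $\liminf_{T\to\infty}c_T\ge\varepsilon^2/800$.*

This refutes ST's Theorem 6 as printed, and with it their Theorem 5, which implies it. Inequality (7) also contradicts their consistency result (their Theorem 2). Since $R\to1$ as $\varepsilon\to0$, the condition $\log(1/\delta_T)=o(T)$ in Theorem 2(i) cannot be relaxed to $\log(1/\delta_T)\le\kappa T+O(1)$ for any $\kappa>0$.

## 7. Conclusion

The SOBME guarantee follows from the product of the updates and one feasible belief near the truth. Correct bounds ensure that the point mass at the truth is feasible, but that is not enough when the prior is continuous. For bounded demand, coherent bounds, and enough prior mass, polynomial room recovers the full conclusion (1). We do not claim that this much room is necessary in every instance. For room between polynomial and exponential we prove only (6).

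## Appendix. Proofs

We use Pinsker's inequality (Tsybakov 2009, Lemma 2.5): densities $f_1,f_2$ with distribution functions $F_1,F_2$ satisfy
$$
\sup_x|F_1(x)-F_2(x)|\le\sqrt{d_{KL}(f_1\|f_2)/2}.
$$

**PROOF OF THEOREM 1.** Drop the index $t$ and write $H(\rho):=d_{KL}(\rho\|\nu)$. When $0<Z<\infty$, put $\nu^G:=e^{-G}\nu/Z$. Taking logarithms of densities gives, whenever $G$ is $\rho$-integrable,
$$
H(\rho)+\rho(G)=d_{KL}(\rho\|\nu^G)-\log Z. \tag{8}
$$

(i) Let $\mu$ be as in the definition of multipliers, so that the minimum of the Lagrangian is $H(\mu)$. Put $z_n:=\nu(e^{-G}\mathbf 1_{\{|G|\le n\}})$. This is positive for large $n$, because $\mu\ll\nu$ and $G$ is finite $\mu$-a.e. At the belief $e^{-G}\mathbf 1_{\{|G|\le n\}}\nu/z_n$ the Lagrangian equals $-\log z_n$. Letting $n\to\infty$ gives $0\le H(\mu)\le-\log Z$, so $0<Z\le1$.

By (4) and (8), every feasible $\rho$ now satisfies $H(\rho)\ge d_{KL}(\rho\|\nu^G)+H(\mu)$. The choice $\rho=\mu$ shows that $\mu=\nu^G$. The general case then shows that this is the unique solution.

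(ii) Let $U$ be the closure of $\{u\in\mathcal D:b(u)<1,\ u\le\sup\psi_1/\delta\}$. It is a compact interval or empty, and by right-continuity the margin $\delta$ holds on all of it. The margin also forces $b\ge\delta$ wherever $b<1$. By Markov's inequality, every candidate therefore satisfies the tail bounds outside $U$.

We minimize $Z$ over $\bar\beta,\underline\beta\ge0$ and finite measures $\gamma$ on $U$. Zero multipliers give $Z=1$, and subtracting $\min\{\bar\beta,\underline\beta\}$ from both numbers does not increase $Z$. So there is a minimizing sequence with $Z\le1$ and $\bar\beta\underline\beta=0$. Apply (8) to $\sigma=\sigma^+$ if $\bar\beta=0$, and to $\sigma=\sigma^-$ otherwise:
$$
\delta\big(\bar\beta+\underline\beta+\gamma(U)\big)\le-\sigma(G)\le H(\sigma).
$$
The sequence is thus bounded. By Helly's selection theorem, a subsequence converges, weakly in $\gamma$. Since $\psi_2(\omega,\cdot)-b$ is upper semicontinuous, the corresponding functions satisfy $\limsup_n G^{(n)}\le G$ pointwise. Fatou's lemma shows that the limit minimizes $Z$.

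At the minimizer we may differentiate under the integral, since all functions involved are bounded. Let $\varphi$ be a mean bound or a tail bound with $u\in U$. Varying $G$ to $G+s\varphi$ with $s\downarrow0$ gives $\nu^G(\varphi)\le0$, so $\nu^G$ is feasible. Varying $G$ to $sG$ near $s=1$ gives $\nu^G(G)=0$. By (8), $\nu^G$ minimizes the Lagrangian. ∎

**PROOF OF LEMMA 1.** We may assume $\rho(K)<\infty$. For any density $g$, the negative part of $\log(f^*/g)(D_t)$ is at most $(g/f^*)(D_t)$ and so has mean at most one. This justifies the integrals and the use of Fubini's theorem below.

Iterate (5). Then use, in order, $Z_t\le1$, $\mu_1\ge\rho/N$, Jensen's inequality, and (4):
$$
1=\int\prod_{t=1}^T\frac{f^\omega(D_t)\,e^{-G_t(\omega)}}{\hat f_t(D_t)\,Z_t}\,\mu_1(d\omega)\ \ge\ \frac1N\exp\left\{\sum_{t=1}^T\int\log\frac{f^\omega(D_t)}{\hat f_t(D_t)}\,\rho(d\omega)\right\}.
$$
Hence, almost surely,
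$$
\sum_{t=1}^T\log\frac{f^*(D_t)}{\hat f_t(D_t)}\le\log N+\sum_{t=1}^T\int\log\frac{f^*(D_t)}{f^\omega(D_t)}\,\rho(d\omega).
$$
Take expectations, noting that $D_t$ is independent of $\hat f_t$. ∎

**PROOF OF THEOREM 2.** *Step 1: a feasible belief near the truth.* Since $\psi_1(\omega)=\int_0^{\bar d}\psi_2(\omega,u)\,du$, Pinsker's inequality gives, for every bound $\varphi$,
$$
\varphi(\omega)\le\varphi(\omega^*)+m\sqrt{K(\omega)}. \tag{9}
$$
Put $\delta:=\delta_T$, $\lambda:=\delta/T$, and $s:=(\lambda\delta/m)^2\le\delta$. Let $\alpha$ be $\mu_1$ conditioned on $\{K\le s\}$. By (9) and coherence, $\alpha(\varphi)\le\lambda\delta$ for every bound. Define
$$
\rho^\pm:=(1-\lambda)\alpha+\lambda\sigma^\pm.
$$
Let $\varphi$ be a bound that Definition 1(a) requires $\sigma^\pm$ to satisfy. If $\varphi\le0$ on $\{K\le\delta\}$, then $\alpha$ satisfies it too, so $\rho^\pm(\varphi)\le0$. Otherwise the margin applies, and $\rho^\pm(\varphi)\le\lambda\delta-\lambda\delta=0$.

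Thus both beliefs satisfy the tail bounds, $\rho^+(\psi_1)\ge\underline E_T$, and $\rho^-(\psi_1)\le\bar E_T$. Some convex combination $\rho$ of the two has its mean in $[\underline E_T,\bar E_T]$. It is feasible in period $T$, and hence in all earlier periods.

By Condition 1, $\rho\le(M/s)\mu_1$. Also $T\rho(K)\le Ts+T\lambda/\delta\le2$. Lemma 1 gives
$$
\sum_{t=1}^T\mathbb E\,d_{KL}(f^*\|\hat f_t)\le\log(M/s)+2=2\big(\log(T/\delta^2)+C\big). \tag{10}
$$

*Step 2: from prediction error to cost.* Let $\Delta_t:=|F^*(Q_t)-\tau|$. Since $\hat F_t$ is continuous, $\hat F_t(Q_t)=\tau$. Pinsker's inequality and (10) give
$$
A_T:=\frac1T\sum_{t=1}^T\mathbb E\Delta_t^2\le\frac{\log(T/\delta^2)+C}{T}.
$$
The function $J$ is convex, with $J'=(p+h)(F^*-\tau)$, and is minimized on $S:=\{q:F^*(q)=\tau\}$. Therefore
$$
J(Q_t)-\min J\le(p+h)\,\Delta_t\operatorname{dist}(Q_t,S). \tag{11}
$$
The distance is at most $\bar d$, so the Cauchy–Schwarz inequality yields $c_T\le(p+h)\bar d\sqrt{A_T}$. This proves (i).

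For (ii), fix $\eta>0$. The continuous function $|F^*-\tau|$ is bounded away from zero on the compact set $\{q\in[0,\bar d]:\operatorname{dist}(q,S)\ge\eta\}$. So there is a constant $L_\eta$ with $\operatorname{dist}(Q_t,S)\le\eta+L_\eta\Delta_t$, and (11) gives
$$
c_T\le(p+h)\big(\eta\sqrt{A_T}+L_\eta A_T\big).
$$
Here $A_T=O(\log T/T)$ and $\eta$ is arbitrary, which proves (ii). ∎

**PROOF OF COROLLARY 1.** (i) Let $s:=(T^{-a}/m)^2$. By (9), every $\omega$ with $K(\omega)\le s$ satisfies all bounds of period $T$. Taking $\sigma^\pm$ to be $\mu_1$ conditioned on $\{K\le s\}$ gives room $s/M$. Apply Theorem 2(ii).

(ii) For small $\delta>0$, each of the two sets $\{K\le1/\delta,\ \pm(\psi_1-\psi_1(\omega^*))\ge\delta\}$ has prior probability at least $\delta$. Let $\sigma^\pm$ be $\mu_1$ conditioned on them. Since $\underline E_T\le\psi_1(\omega^*)\le\bar E_T$, they give room $\delta$ in every period. Apply Theorem 2(i). ∎

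**PROOF OF THEOREM 3.** *Hypotheses.* The bounds are coherent because $\bar E_t$ decreases to the true mean $1/2$.

Near $\omega=0$, the density $f^\omega(x)$ is a polynomial in $\omega$ with bounded coefficients and is at least $1/4$. Hence $K$ is smooth there, and $\partial_\omega^2\log f^\omega(x)$ is uniformly bounded. The Fisher information is continuous near $0$ with value $\varepsilon^2/2$ at $0$, and the prior density is $1/3$. This verifies ST's smoothness condition.

Soundness means that $\omega\to0$ if and only if $F^\omega\to F^*$ weakly. It holds because $f^\omega$ is continuous in $\omega$ and $\int\cos2\pi x\,dF^\omega(x)=\varepsilon\omega/2$.

Let $\sigma^+=\sigma^-$ be uniform on $[1,2]$. This belief is at most $3\mu_1$ and satisfies both mean bounds with margin $(\varepsilon/6)R^{-5t}$. Since $K\le\log4$, it gives the stated room. By induction on $t$, the density of $\nu_t$ is bounded away from zero, so Theorem 1(ii) supplies multipliers in every period.

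*The belief leaves the truth.* Every belief satisfies the lower mean bound and the tail bounds at $u>0$ strictly. Since $\mu_{t+1}(G_t)=0$, their multipliers vanish. The tail bound at $u=0$ is the zero function. By (5), the density of $\mu_{t+1}$ is therefore proportional to
$$
e^{-Bv(\omega)}\prod_{i=1}^tf^\omega(D_i)\qquad\text{for some }B\ge0.
$$
This expression is at most $(1+3\varepsilon)^t$ everywhere and at least $(1-3\varepsilon)^t$ on $[1,2]$. So the density of $\mu_{t+1}$ is at most $R^t$.

Feasibility gives $\mu_{t+1}(v)\le R^{-5t}$, and $v(\omega)\ge\omega^2/2$ on $[-1,1/2]$. With $r:=R^{-2t}$, Markov's inequality yields
$$
\mu_{t+1}([-1,1/2])\le\mu_{t+1}([-r,r])+\mu_{t+1}\{v\ge r^2/2\}\le2rR^t+\frac{2R^{-5t}}{r^2}=4R^{-t}.
$$

*The cost persists.* By (7), the mean of $\omega$ under $\mu_t$ is at least $1/3$ for all $t$ beyond a nonrandom time. Integrating the density gives
$$
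F^\omega(3/4)=\frac34-\frac{\varepsilon\omega}{2\pi}-\frac{3\varepsilon v(\omega)}{16},
$$
so $\hat F_t(3/4)\le3/4-\varepsilon/(6\pi)$ for those $t$. Since $\hat f_t\le2$ and $\tau=3/4$, we get $Q_t-3/4\ge\varepsilon/(12\pi)\ge\varepsilon/40$. For uniform demand, $J(q)-\min J=2(q-3/4)^2$ on $[0,1]$. Each such period therefore has excess cost at least $\varepsilon^2/800$. ∎

## Endnotes

1. ST's proofs appear in an online supplement that we have not seen. Our description of their route follows their §5. None of our arguments depends on the supplement.

2. ST's Definition 2 prints the tail requirement as $b_t(u)\ge F^*(u)$. Since $b_t$ bounds an upper tail, we read it as $b_t(u)\ge1-F^*(u)$. The counterexample has $b_t\equiv1$ and satisfies both readings.

3. ST first pose the program for a joint law of $(\xi,\omega)$ whose $\xi$-marginal must be the point mass at $D_t$. Such a law is the product of that point mass and a belief. The program is then understood in the reduced form (3), which ST also give after their Remark 1. Multiplying (5) by the point mass gives their joint formula.
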